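# A Short Existence Proof for Nonsmooth Quasi-Variational-like Inequalities under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alshahrani (Filomat, 2017) stated two existence theorems for scalarized nonsmooth quasi-variational-like inequalities, one under pseudomonotonicity and one under dense pseudomonotonicity. We show that both are false as printed, and we prove corrected versions by a single short argument. The kernel $\eta$ is assumed separately continuous, affine in its first argument and zero on the diagonal. The constraint map has nonempty convex values and a closed fixed point set, and it satisfies a density condition on the interiors of its fibres. Under dense $C^*$-pseudomonotonicity and a coercivity condition, we obtain a common solution of the Minty and Stampacchia problems. The proof consists of one elementary lemma and one application of Brouwer's theorem.

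*Keywords.* Quasi-variational-like inequalities, Clarke derivative, dense pseudomonotonicity, existence results.

## 1. Introduction

Scalarized variational-like inequalities connect nonsmooth vector optimization with fixed point theory. Santos et al. [14] used them to obtain weakly efficient solutions. Alshahrani, Ansari and Al-Homidan [2] studied them under a version of Luc's dense pseudomonotonicity [12]. Dense pseudomonotonicity and moving constraint sets were considered by Lin et al. [11] and by Ansari, Chan and Yang [3]. Alshahrani [1] combined these directions in two existence theorems: Theorem 4.2 for $C^*$-pseudomonotone maps, and the main result, Theorem 4.4, for densely $C^*$-pseudomonotone maps.

Short existence proofs are available for related quasi-equilibrium problems. Those of Castellani, Giuli and Pappalardo [7, Theorem 3.1] and of Cotrina, Hantoute and Svensson [9, Theorem 3.1] are finite-dimensional and rest on Michael's selection theorem. Cotrina and Svensson [10, Theorem 5.1] apply Kakutani's theorem on a compact set, with a closed constraint map. These results assume a convexity, proper quasimonotonicity or finite intersection property. In the setting of [1], such a property has to be derived from information on a segment-dense subset.

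**The two theorems of [1] are false as printed, so we prove corrected statements.** Theorem 4.4 of [1] receives three corrections:

- $\eta$ is affine in its first argument instead of its second;
- the arguments of $\eta$ in the coercivity condition are interchanged;
- $A(x)\cap K_0$ is dense in $A(x)$, a property that [1] treats as automatic.

Theorem 4.2 of [1] receives the same interchange. It also needs a closed fixed point set and, for its assertion about weak efficiency, pseudoinvexity. Undoing any one of these corrections gives a false statement. All conclusions are kept, in an arbitrary Banach space and without compactness of the underlying convex set.

The arguments in [1] use nine auxiliary set-valued maps, two versions of Fan's lemma, a Minty-type equivalence and a transfer of intersections from the dense subset to the whole set. We use one auxiliary relation $P$, which records a failure of the inequality anywhere on a segment. Its two endpoints give the Minty and Stampacchia problems, so no equivalence between them is needed. Dense pseudomonotonicity is handled by shrinking a finite configuration towards a point of the dense subset. One covering argument then proves both corrected theorems.

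Several ingredients are classical. The covering argument is Browder's [6]; for its noncompact form see Ansari and Yao [4]. Treating the fixed points of the constraint map separately is standard [1, 7, 9], and testing along a segment goes back to Minty [13]. The first half of Lemma 4.1 adapts the usual proof that pseudomonotonicity gives proper quasimonotonicity [5]. The second half builds on the approximation along segments that underlies Luc's definition.

Section 2 fixes the notation, and Section 3 gives the counterexamples. The whole existence proof is in Section 4 and is independent of the counterexamples. Section 5 contains closing remarks.

## 2. Notation, Background and Formulations

Throughout, $X$ and $Y\ne\{0\}$ are real Banach spaces with their norm topologies, and $K\subseteq X$ is nonempty and convex. For subsets of $K$, the words open, closed and interior are relative to $K$. We fix a closed convex pointed cone $C\subset Y$ with nonempty interior, and write $C^*$ for its positive dual cone. By the Hahn–Banach theorem, $C^*\ne\{0\}$.

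The map $f$ takes values in $Y$ and is locally Lipschitz on an open subset of $X$ containing $K$. For $\omega^*\in C^*$, the Clarke derivative is
$$(\omega^*\circ f)^\circ(x;d)=\limsup_{u\to x,\ \lambda\to0^+}\frac{\langle\omega^*,f(u+\lambda d)-f(u)\rangle}{\lambda}.$$
It is finite, positively homogeneous and subadditive in $d$, and upper semicontinuous in $(x,d)$ [8, Proposition 2.1.1].

Let $\eta:K\times K\to X$ and $A:K\to2^K$ be given. Put
$$A^{-1}(y)=\{x\in K:y\in A(x)\},\qquad E=\{x\in K:x\in A(x)\},$$
$$A_0(x)=\{y\in K:x\in\operatorname{int}A^{-1}(y)\}\subseteq A(x).$$
Thus $A_0(x)$ consists of the points that stay feasible near $x$. If all fibres $A^{-1}(y)$ are open, then $A_0=A$.

The Minty problem of [1] asks for $\bar x\in E$ such that
$$(\omega^*\circ f)^\circ(y;\eta(y,\bar x))\ge0\quad\text{for all }y\in A(\bar x),\ \omega^*\in C^*\setminus\{0\}.\tag{NMQVLIP}$$
The Stampacchia problem asks for $\bar x\in E$ such that
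$$(\omega^*\circ f)^\circ(\bar x;\eta(y,\bar x))\ge0\quad\text{for all }y\in A(\bar x),\ \omega^*\in C^*\setminus\{0\}.\tag{NSGQVLIP}$$
The weaker problem (NSQVLIP) requires the last inequality only for some $\omega^*\in C^*\setminus\{0\}$ depending on $y$. A point $\bar x\in E$ is a *weakly efficient solution* of the vector quasi-optimization problem (VQOP) if $f(y)-f(\bar x)\notin-\operatorname{int}C$ for all $y\in A(\bar x)$.

The following notions are always taken with respect to $\eta$.

**Definition 2.1.** [2] The map $f$ is *$C^*$-pseudomonotone at $x\in K$* if, for every $y\in K$,
$$(\omega^*\circ f)^\circ(x;\eta(y,x))\ge0\quad\text{for some }\omega^*\in C^*\setminus\{0\}$$
implies
$$(\omega^*\circ f)^\circ(y;\eta(y,x))\ge0\quad\text{for all }\omega^*\in C^*\setminus\{0\}.$$

**Definition 2.2.** [2, 12] A set $K_0\subseteq K$ is *segment-dense* if every $x\in K$ lies in the closure of $[x,x_0]\cap K_0$ for some $x_0\in K_0$. The map $f$ is *densely $C^*$-pseudomonotone* if it is $C^*$-pseudomonotone at every point of such a set $K_0$. When $K_0=K$, it is *$C^*$-pseudomonotone on $K$*.

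**Definition 2.3.** [1] The map $f$ is *$C^*$-pseudoinvex* if, for all $x,y\in K$ and $\omega^*\in C^*$, the inequality $(\omega^*\circ f)^\circ(x;\eta(y,x))\ge0$ implies $\langle\omega^*,f(y)-f(x)\rangle\ge0$.

In [1], $\eta$ is called upper semicontinuous in both arguments. Since $\eta$ is single-valued and $X$ carries no order, we read this as continuity. We only need continuity in each argument separately.

The only existence theorem we use is Brouwer's: *a continuous self-map of a nonempty compact convex subset of a finite-dimensional normed space has a fixed point.*

## 3. Published Statements and Counterexamples

Both theorems of [1] assume that $A$ has nonempty closed convex values, that $\eta$ is continuous, and that $\eta(x,x)=0$. Their remaining content is as follows.

**Statement 3.1** ([1, Theorem 4.2]). Let $f$ be $C^*$-pseudomonotone on $K$, let $\eta$ be affine in both arguments, and let all fibres of $A$ be open. Let $D\neq\emptyset$ lie in a compact convex subset of $K$. Suppose that for each $x\in K\setminus D$ there are $y\in D\cap A(x)$ and $\omega^*\in C^*\setminus\{0\}$ with
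$$(\omega^*\circ f)^\circ(x;\eta(x,y))<0.$$
Then (NSQVLIP) has a solution, and this solution is weakly efficient for (VQOP).

The printed text introduces two sets, both named $D$. Our examples and Corollary 4.3 also cover the reading with a compact set and a second set contained in a compact convex set.

**Statement 3.2** ([1, Theorem 4.4]). Let $K$ be closed in $X$, let $f$ be densely $C^*$-pseudomonotone with segment-dense set $K_0$, and let $\eta$ be affine in its second argument. Let $E$ be closed and $A^{-1}(y)$ be open for $y\in K_0$. Suppose there are a nonempty compact $D\subseteq K$ and a point $\hat x$ such that, for all $x\in K\setminus D$,
$$\hat x\in A(x)\quad\text{and}\quad(\omega^*\circ f)^\circ(\hat x;\eta(x,\hat x))<0\ \text{ for all }\omega^*\in C^*\setminus\{0\}.$$
Then (NMQVLIP) has a solution.

In the examples, $X=Y=\mathbb R$ and $C=[0,\infty)$. For linear $f$, the derivative $(\omega^*\circ f)^\circ(z;d)=\omega^*f(d)$ does not depend on $z$. Such an $f$ is therefore $C^*$-pseudomonotone at every point, whatever $\eta$ is, and all three inequality problems become
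$$x\in A(x),\qquad f(\eta(y,x))\ge0\quad\text{for all }y\in A(x).\tag{1}$$
When $D=K$, the coercivity conditions are vacuous.

**Example 3.3** (coercivity). Take $K=K_0=[0,\infty)$, $A\equiv K$, $f(x)=-x$, $\eta(y,x)=y-x$, $D=\{0\}$ and $\hat x=0$. Since $f(\eta(x,0))<0$ for $x>0$, the hypotheses of both statements hold. But $y=x+1$ violates (1) at every $x$. Both statements are therefore false.

**Example 3.4** (affinity). Take $K=K_0=D=[-1,1]$, $A\equiv K$, $f(x)=x$ and $\eta(y,x)=y(x-y)$. The hypotheses of Statement 3.2 hold. In (1), the choice $y=1$ forces $x\ge1$, while $y=-1$ forces $x\le-1$.

**Example 3.5** (density). Take $K=D=[0,1]$, $K_0=(0,1)$, $f(x)=x$ and $\eta(y,x)=y-x$. Let $A(0)=\{1\}$, and $A(x)=\{0\}$ for $x>0$. The fibres over $K_0$ are empty, and so is $E$. The hypotheses of Statement 3.2 hold, but $A$ has no fixed point. This also refutes the assertion, in the proof of [1, Lemma 4.1], that $A(x)\cap K_0$ is always segment-dense in $A(x)$.

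**Example 3.6** (closedness of $E$). Take $K=D=[0,1]$, $f(x)=x$ and $\eta(y,x)=y-x$. Let $A(0)=\{1\}$, and $A(x)=K$ for $x>0$. Every fibre is $(0,1]$ or $K$, so the hypotheses of Statement 3.1 hold. However, $y=0$ violates (1) at every point of $E=(0,1]$.

**Example 3.7** (pseudoinvexity). Take $K=D=[-2,2]$, $f(x)=-x^2$ and $\eta=0$. Let $A(x)$ be $[-1,2]$, $[-1,1]$ or $[-2,1]$ according as $x<0$, $x=0$ or $x>0$. The hypotheses of Statement 3.1 hold, and $E=[-1,1]$ is closed. No $x\in E$ minimizes $f$ over $A(x)$, so (VQOP) has no weakly efficient solution.

## 4. Existence Results

We use the following condition on the kernel.

**(H)** *The map $\eta$ is continuous in each argument separately, is affine in its first argument, and satisfies $\eta(x,x)=0$ for all $x\in K$.*

Define
$$N=\{(z,d)\in K\times X:(\omega^*\circ f)^\circ(z;d)<0\text{ for some }\omega^*\in C^*\setminus\{0\}\},$$
$$P(x)=\{y\in K:(x+s(y-x),\,\eta(y,x))\in N\text{ for some }s\in[0,1]\}.$$
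By upper semicontinuity of the Clarke derivative, $N$ is a union of open subsets of $K\times X$. Hence $s$ can always be chosen positive. Under (H), the sets $P(x)$ and $P^{-1}(y)$ are open, being unions over $s$ of continuous preimages of $N$.

**Lemma 4.1.** *If (H) holds and $f$ is densely $C^*$-pseudomonotone, then $x\notin\operatorname{co}P(x)$ for every $x\in K$.*

*Proof.* Suppose that $x=\sum_{i=1}^n\alpha_iy_i$ is a convex combination of points $y_i\in P(x)$, with corresponding parameters $s_i\in(0,1]$.

First let $x\in K_0$, and fix $\omega^*\in C^*\setminus\{0\}$. For $z_i=x+s_i(y_i-x)$ we have $\eta(z_i,x)=s_i\eta(y_i,x)$, so $(z_i,\eta(z_i,x))\in N$. The contrapositive of Definition 2.1 gives $(\omega^*\circ f)^\circ(x;\eta(z_i,x))<0$. Dividing by $s_i$ and using sublinearity, we reach the contradiction
$$0=(\omega^*\circ f)^\circ(x;\eta(x,x))\le\sum_{i=1}^n\alpha_i\,(\omega^*\circ f)^\circ(x;\eta(y_i,x))<0.$$

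Now let $x\notin K_0$. Take $x_0$ as in Definition 2.2, and write $u^t=(1-t)u+tx_0$ for $u\in K$ and $t\in(0,1]$. Then $x^t=\sum_i\alpha_iy_i^t$, and as $t\to0$,
$$\eta(y_i^t,x^t)=(1-t)\,\eta(y_i,x^t)+t\,\eta(x_0,x^t)\longrightarrow\eta(y_i,x).$$
Since $N$ is open, $y_i^t\in P(x^t)$ for all $i$ and all small $t$, with the same parameters $s_i$. Some such $t$ has $x^t\in K_0$, which the first case excludes. □

**Theorem 4.2.** *Let (H) hold and let $f$ be densely $C^*$-pseudomonotone. Assume that*

*(i) for each $x\in K$, the set $A(x)$ is nonempty and convex, and $A_0(x)$ is dense in it;*

*(ii) $E$ is closed;*

*(iii) there are nonempty compact sets $D,B\subseteq K$, with $B$ convex, such that for each $x\in K\setminus D$ there are $y\in B\cap A_0(x)$ and $\omega^*\in C^*\setminus\{0\}$ with*
$$(\omega^*\circ f)^\circ(x;\eta(y,x))<0\quad\text{or}\quad(\omega^*\circ f)^\circ(y;\eta(y,x))<0.$$

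*Then (NMQVLIP), (NSGQVLIP) and (NSQVLIP) have a common solution.*

*Proof.* It suffices to find $\bar x\in E$ with $A(\bar x)\cap P(\bar x)=\emptyset$. Indeed, $s=1$ then gives (NMQVLIP), and $s=0$ gives the other two problems.

Suppose there is no such point. Then the open sets
$$U_y=\big(\operatorname{int}A^{-1}(y)\big)\cap\big(P^{-1}(y)\cup(K\setminus E)\big),\qquad y\in K,$$
cover $K$. If $x\notin E$, any $y\in A_0(x)$ will do. If $x\in E$, the open set $P(x)$ meets $A(x)$, and so it meets $A_0(x)$.

Choose a finite set $F\subseteq K$ with $D\subseteq\bigcup_{y\in F}U_y$. By (iii), the sets $U_y$ with $y\in B\cup F$ cover $K$. The set $L=\operatorname{co}(B\cup F)\subseteq K$ is compact, because $B$ is compact and convex and $F$ is finite. Hence $L$ is covered by $U_{y_1},\dots,U_{y_n}$ for some $y_1,\dots,y_n\in L$.

Let $\beta_1,\dots,\beta_n$ be a continuous partition of unity on $L$ subordinate to this cover. Brouwer's theorem, applied on $\operatorname{co}\{y_1,\dots,y_n\}\subseteq L$, gives a point
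$$x=\sum_{i=1}^n\beta_i(x)\,y_i.$$
For every $i$ with $\beta_i(x)>0$ we have $x\in U_{y_i}$, and so $y_i\in A(x)$. Convexity of $A(x)$ gives $x\in E$. The definition of $U_{y_i}$ now gives $y_i\in P(x)$ for the same indices. Thus $x\in\operatorname{co}P(x)$, contrary to Lemma 4.1. □

The corrected forms of Statements 3.1 and 3.2 follow directly.

**Corollary 4.3.** *Let (H) hold and let $f$ be $C^*$-pseudomonotone on $K$. Let $A$ have nonempty convex values and open fibres, and let $E$ be closed. Let $D,B\subseteq K$ be nonempty and compact, with $B$ convex. Suppose that for each $x\in K\setminus D$ there are $y\in B\cap A(x)$ and $\omega^*\in C^*\setminus\{0\}$ with*
$$(\omega^*\circ f)^\circ(x;\eta(y,x))<0.$$
*Then the three inequality problems have a common solution $\bar x$. If $f$ is also $C^*$-pseudoinvex, then $\bar x$ is a weakly efficient solution of (VQOP).*

*Proof.* Apply Theorem 4.2 with $K_0=K$ and $A_0=A$. For the last assertion, fix $\omega^*\in C^*\setminus\{0\}$. Pseudoinvexity and (NSGQVLIP) give $\langle\omega^*,f(y)-f(\bar x)\rangle\ge0$ for all $y\in A(\bar x)$, whereas $\omega^*$ is negative on $-\operatorname{int}C$. □

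**Corollary 4.4.** *Let (H) hold and let $f$ be densely $C^*$-pseudomonotone with segment-dense set $K_0$. Let $A$ have nonempty convex values, with $A(x)\cap K_0$ dense in $A(x)$ for every $x\in K$. Let $E$ be closed and $A^{-1}(y)$ be open for $y\in K_0$. Suppose there are a nonempty compact $D\subseteq K$ and $\hat x\in K$ such that, for all $x\in K\setminus D$,*
$$\hat x\in A(x)\quad\text{and}\quad(\omega^*\circ f)^\circ(\hat x;\eta(\hat x,x))<0\ \text{ for some }\omega^*\in C^*\setminus\{0\}.$$
*Then the conclusions of Corollary 4.3 hold. In particular, (NMQVLIP) has a solution.*

*Proof.* Since $A(x)\cap K_0\subseteq A_0(x)$, condition (i) of Theorem 4.2 holds. The open set $K\setminus D$ lies in $A^{-1}(\hat x)$, so (iii) holds with $B=\{\hat x\}$. Weak efficiency under pseudoinvexity follows as before. □

**Remark 4.5.**

(a) Each of Examples 3.3–3.7 satisfies all the corrected hypotheses of the relevant corollary except the one it illustrates. Hence no correction can simply be omitted.

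(b) Several printed hypotheses are not needed. These are the closedness of $K$, the closedness of the values of $A$, and the affinity of $\eta$ in its second argument. In Corollary 4.4, coercivity is required for only one $\omega^*$, which may depend on $x$.

(c) The proof of [1, Theorem 4.4] asserts that its map $\Theta_1$ is a KKM map. This fails already for $K=[-1,1]$, $A\equiv K$, $C=[0,\infty)$, $f(x)=x^2$ and $\eta(y,x)=y-x$, where $\Theta_1(1)=\{1\}$ and $\Theta_1(-1)=\{-1\}$. Lemma 4.1 takes the place of that step.

## 5. Concluding Remarks

Under the corrected hypotheses, both existence theorems of [1] come down to the property $x\notin\operatorname{co}P(x)$. Pseudomonotonicity and segment-density are used only to establish this property, and no result of [1] enters the proof.

Some fixed point principle is unavoidable, because either corollary implies Brouwer's theorem, even when restricted to closed-valued $A$. To see this, suppose that a continuous self-map $g$ of a nonempty compact convex set $K\subset\mathbb R^m$ has no fixed point. Put $\varepsilon=\min_{x\in K}\|g(x)-x\|>0$, take a finite $\varepsilon/2$-net $F\subseteq K$, and let
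$$A(x)=\operatorname{co}\{y\in F:\|y-g(x)\|<\varepsilon\}.$$
This map has nonempty closed convex values and open fibres, and $E=\emptyset$. That contradicts either corollary with $f=0$, $\eta=0$ and $D=K_0=K$.
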